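\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathrm{RmbC}}
\newcommand{\BI}{\mathsf{BI}}
\newcommand{\RC}{\mathrm{RC}_1^{i2}}
\newcommand{\ax}[1]{\mathrm{#1}}
\newcommand{\ca}[1]{\mathrm{ca}_{#1}}
\newcommand{\an}{\mathrm{a}_{\neg}}
\newcommand{\ao}{\mathrm{a}_{\circ}}
\newcommand{\co}{{\circ}}
\newcommand{\bu}{{\bullet}}
\newcommand{\cm}{{\sim}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Self-extensional logics of formal inconsistency:\\ Undecidability, and decidability beyond filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

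\begin{document}
\maketitle

\begin{abstract}
The logic $\R$ is the basic Logic of Formal Inconsistency with the replacement property. Coniglio and Mallea proved that it is decidable, and that it remains so under certain combinations of fourteen principal axioms. They left the other combinations open, including $\R(\ax{ce})$ and the logic $\RC$, a self-extensional weakening of da Costa's $C_1$.

We show that their theorem cannot be extended to the whole family. Twenty of the axiom sets, among them the pair $\{\ax{i2},\ca\to\}$, yield undecidable logics without the finite model property.

We also extend the theorem to four families: the sets with no binary propagation axiom $(\ca\#)$; the subsets of $\{\ax{ce},\ax{cf},\ca\wedge,\ca\vee,\ca\to\}$; the sets from which $(\ax{ciw})$ and $(\ca\vee)$ are derivable; and the sets containing $(\ca\wedge)$, $(\ca\to)$ and $(\an)$, apart from six which are among the undecidable ones. In particular, $\R(\ax{ce})$ and $\RC$ have the finite model property, and $\R(\ax{ce},\ax{cf})$ is decidable although it lacks that property. Some combinations remain open.
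\end{abstract}

\section{Introduction}

A Logic of Formal Inconsistency (LFI) has a negation $\neg$ which tolerates contradictions, and a connective $\circ$ which marks the formulas whose contradictions are explosive~\cite{CCM,CC}. Most LFIs do not allow the replacement of equivalents. Carnielli, Coniglio and Fuenmayor~\cite{CCF} showed that replacement can be added to the basic LFI without destroying paraconsistency. The result is the logic $\R$, whose models are the Boolean algebras with LFI operators (BALFIs).

Coniglio and Mallea~\cite{CM} studied the extensions $\R(Ax)$, where $Ax$ is a subset of fourteen principal axioms. By filtration, they proved decidability for $\R$, for the sets containing an explosive pair, and for three further families. They singled out $\R(\ax{ce})$ and $\RC$ among the cases left open. They also showed that $\R(\ax{ce},\ax{cf})$ has no finite paraconsistent model, so that no filtration can decide it. The present paper makes three contributions to this problem.

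First, we prove that the family contains undecidable logics. Let
\[
U=\{\ax{d2},\ax{i2},\an,\ca\wedge,\ca\vee,\ca\to\}.
\]
Call $Ax$ \emph{critical} if $Ax\subseteq U$ and $Ax$ includes $\{\ax{i2},\ca\to\}$ or $\{\ax{d2},\an,\ca\to\}$. There are twenty critical sets, and each gives an undecidable logic. In these logics the propositions that are consistent at a given point behave like a subalgebra. A single formula can therefore speak about the intersection of two finitely generated subalgebras, and we use such an intersection to hold the run of a counter machine.

Second, we prove decidability for all $2^{11}$ sets without binary propagation axioms, and for all subsets of $\{\ax{ce},\ax{cf},\ca\wedge,\ca\vee,\ca\to\}$. Finite countermodels are replaced by finite partial algebras that can always be completed. These two families contain all the paraconsistent cases decided in~\cite{CM}.

Third, we treat two families with propagation. Every $\R(Ax)$ proving $(\ax{ciw})$ and $(\ca\vee)$ has the finite model property. Among the $2^{11}$ sets containing $(\ca\wedge)$, $(\ca\to)$ and $(\an)$, exactly the critical ones are undecidable. In particular $\RC$ is decidable, and it becomes undecidable when both $(\ax{cf})$ and $(\ao)$ are deleted.

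Several of our tools come from modal logic. Simulating Minsky machines is the standard way to build undecidable modal calculi~\cite[Chapter~16]{CZ}; here the axioms are given in advance and the machine is coded in the formula. The operator used in the reduction is a non-contingency operator of the kind studied by Fan~\cite{Fan}, with a transitivity axiom added. For comparison, finitely axiomatized non-iterative logics are decidable~\cite{Lewis}, and several non-normal logics with transitivity have the finite model property~\cite{Kopnev}. Shifted half-lines of integers, which appear in our countermodel, were used for another purpose in~\cite{CFT}. Other borrowed ideas are credited where they occur.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:und} proves undecidability. Section~\ref{sec:free} treats the axioms without propagation, and Section~\ref{sec:prop} the two families with propagation. Section~\ref{sec:end} collects the results and indicates what remains open.

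\section{Preliminaries}\label{sec:pre}

\subsection{The logic $\R$ and its principal extensions}

The logic $\R$ extends positive classical logic by the schemas $\alpha\vee\neg\alpha$ and $\co\alpha\to(\alpha\to(\neg\alpha\to\beta))$, and by replacement of provable equivalents under $\neg$ and $\circ$. The principal axioms~\cite{CC,Avron} are the following, where $\#\in\{\wedge,\vee,\to\}$:
\[
\begin{array}{llll}
(\ax{ciw})&\co\alpha\vee(\alpha\wedge\neg\alpha)&(\ax{cl})&\neg(\alpha\wedge\neg\alpha)\to\co\alpha\\
(\ax{d1})&\co\alpha\vee\alpha&(\ax{ce})&\alpha\to\neg\neg\alpha\\
(\ax{d2})&\co\alpha\vee\neg\alpha&(\ax{cf})&\neg\neg\alpha\to\alpha\\
(\ax{ci})&\neg\co\alpha\to(\alpha\wedge\neg\alpha)\qquad&(\ao)&\co\co\alpha\\
(\ax{i1})&\neg\co\alpha\to\alpha&(\an)&\co\alpha\to\co\neg\alpha\\
(\ax{i2})&\neg\co\alpha\to\neg\alpha&(\ca\#)&(\co\alpha\wedge\co\beta)\to\co(\alpha\#\beta).
\end{array}
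\]
The three schemas $(\ca\#)$ are the \emph{binary propagation axioms}. The logic $\RC$ of~\cite{CM} has the same theorems as $\R(U\cup\{\ax{cf},\ao\})$.

A \emph{BALFI} is a Boolean algebra with unary operations $\neg,\circ$ such that $x\vee\neg x=1$ and $x\wedge\neg x\wedge\co x=0$. The BALFIs validating $Ax$ form the variety $\BI(Ax)$. Since $0$ is definable, so is the Boolean complement $\cm x=x\to0$, and we identify terms with formulas. We write $\oplus$ for symmetric difference.

\begin{theorem}[{\cite{CCF}, \cite[Theorems 2.7 and 2.9]{CM}}]
A formula is a theorem of $\R(Ax)$ if and only if it takes the value $1$ under every valuation in every member of $\BI(Ax)$.
\end{theorem}

\begin{lemma}[{\cite[Section 3]{CM}}]\label{lem:known}
Over $\R$ we have $\ax{i1}\Rightarrow\ax{d1}$, $\ax{i2}\Rightarrow\ax{d2}$, $\ax{cl}\Rightarrow\ax{ciw}$, $\ca\to\Rightarrow\ca\vee$, $\ax{ciw}\Leftrightarrow\ax{d1}+\ax{d2}$ and $\ax{ci}\Leftrightarrow\ax{i1}+\ax{i2}$. Each of the pairs $(\ax{cl},\ca\vee)$ and $(\ax{d1},\ca\to)$ forces $\neg x=\cm x$ and $\co x=1$.
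\end{lemma}

In the last situation we call the logic \emph{classical}; it then has the finite model property. In proofs we assume that $Ax$ is closed under the implications of Lemma~\ref{lem:known}. This changes neither the logic nor whether $Ax$ is critical.

We shall use the abbreviations
\[
\kappa x=x\wedge\neg x,\qquad \bu x=\cm\co x,\qquad \Box x=\cm\neg x=x\wedge\cm\kappa x .
\]
Thus $\neg x=\cm x\vee\kappa x$, and a BALFI is the same thing as a Boolean algebra with maps $\kappa,\circ$ such that $\kappa x\le x\wedge\bu x$. Under $(\ax{d2})$ we have $\Box x=x\wedge\co x$, and under $(\ax{ciw})$ we have $\bu x=\kappa x$.

\begin{lemma}\label{lem:trans}
For closed $Ax$, the axioms other than $(\ca\#)$, $(\ax{ciw})$ and $(\ax{ci})$ may be replaced by the following conditions:
\[
\begin{array}{lll}
(\ax{d1})\ \ \bu x\le x,&(\ax{d2})\ \ x\wedge\bu x\le\kappa x,\quad&(\ax{cl})\ \ \kappa\kappa x=0,\\
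(\ax{ce})\ \ \kappa x\le\kappa\neg x,\quad&(\ax{cf})\ \ \kappa\neg x\le\kappa x,&(\an)\ \ \bu\neg x\le\bu x,\\
(\ax{i1})\ \ \kappa\co x\le x,&(\ax{i2})\ \ \kappa\co x\le\neg x,&(\ao)\ \ \bu\co x=0.
\end{array}
\]
\end{lemma}
\begin{proof}
Substitute $\neg y=\cm y\vee\kappa y$. For $(\ax{ce})$ and $(\ax{cf})$, use $\neg\neg x=\Box x\vee\kappa\neg x$ and $\kappa\neg x\le\neg x$. For $(\ax{i1})$ and $(\ax{i2})$, use $\neg\co x=\bu x\vee\kappa\co x$. For $(\ax{cl})$, use $\co x=\cm\kappa x$.
\end{proof}

\subsection{Finite countermodels and decidability}

The theorems of $\R(Ax)$ are recursively enumerable, so the logic is decidable as soon as its non-theorems are. In particular, the finite model property (FMP) implies decidability~\cite{Harrop}.

In Sections~\ref{sec:free} and~\ref{sec:prop}, $\varphi$ is a non-theorem, $\mathbf B\in\BI(Ax)$ refutes it, and $S$ is the finite set of values of the subformulas of $\varphi$ under a refuting valuation. We write $\gen X$ for the Boolean subalgebra generated by $X$, which is finite when $X$ is. An algebra whose Boolean reduct extends $\gen S$, and in which $\neg$ and $\circ$ take the same values on $S$ as in $\mathbf B$, also refutes $\varphi$.

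Let $A$ be a finite Boolean algebra and let $\beta<\delta$ in $A$. To \emph{split $[\beta,\delta]$} is to cut each atom below $\delta\wedge\cm\beta$ into two halves, and to let $e$ be the join of $\beta$ with one half of each. This gives a finite extension $A[e]$ with $e\notin A$ and $\beta<e<\delta$. For each $\gamma\in A$ with $\beta\le\gamma\le\delta$, there is a Boolean retraction $A[e]\to A$ sending $e$ to $\gamma$.

\section{Undecidable extensions of $\R$}\label{sec:und}

\subsection{$\Delta$-algebras}

\begin{definition}
A \emph{$\Delta$-algebra} is a Boolean algebra with an operation $\Delta$ satisfying
\[
\Delta\cm x=\Delta x,\qquad \Delta x\wedge\Delta y\le\Delta(x\wedge y),\qquad \Delta x\le\Delta\Delta x .
\]
We say that $r$ \emph{knows} $x$ if $r\le\Delta x$, and write $K(r)$ for the set of elements that $r$ knows.
\end{definition}

The three laws say exactly that each nonempty $K(r)$ is a subalgebra, that is, a Boolean subalgebra closed under $\Delta$. We write $\mathrm{Sg}(G)$ for the subalgebra generated by $G$, and $\Delta[G]$ for $\bigwedge_{g\in G}\Delta g$.

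\begin{lemma}\label{lem:delta}
\begin{enumerate}
\item[(a)] In every member of $\BI(\ax{i2},\ca\to)$ or of $\BI(\ax{d2},\an,\ca\to)$, the term $\Delta x:=\Box\co0\wedge\co x$ defines a $\Delta$-algebra.
\item[(b)] Every $\Delta$-algebra becomes a member of $\BI(U)$ on setting $\co x=\Delta x$ and $\neg x=\cm(x\wedge\Delta x)$. If $\Delta1=1$, the term in (a) gives back $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Both varieties satisfy $(\ax{d2})$, so $\mu:=\Box\co0$ equals $\co0\wedge\co\co0$. For $r\le\mu$, the set $C(r)=\{y:r\le\co y\}$ contains $0$ and is closed under $\to$. Hence it is a Boolean subalgebra, and the first two laws follow. For the third, put $r=\Delta x$. We must show that $\Delta x\in C(r)$.

Under $(\ax{i2})$ we have $\Box y\le\Box\co y\le\co\co y$ for all $y$. Taking $y=\co0$ shows that $C(\mu)$ contains $\co\co0$. It also contains $\co0$, and hence $\mu$. Taking $y=x$ gives $\Delta x=\mu\wedge\co x\in C(r\wedge x)$. Taking $y=\cm x$ gives $\Delta x=\Delta\cm x\in C(r\wedge\cm x)$. So $\Delta x\in C(r)$.

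Under $(\an)$, the set $C(r)$ is closed under $\Box$. It contains $\co0$ and $x$, and so it contains $\mu\wedge(\Box x\vee\Box\cm x)=\Delta x$.

(b) The BALFI equations and $(\ax{d2})$ are immediate. The axioms $(\ca\#)$ and $(\an)$ hold because each nonempty $K(r)$ is a subalgebra. For $(\ax{i2})$, note that $\Box x\le\Delta x=\Box\Delta x$. Finally, $\Delta1=1$ gives $\Box\co0=1$.
\end{proof}

\subsection{Counter machines and gluings}

We use deterministic Minsky machines. They start with empty counters in a non-halting state, and they have one accepting and one rejecting halting state. The accepting machines and the rejecting machines form recursively inseparable sets. This follows from the existence of such a pair for Turing machines~\cite{Rogers} and from Minsky's simulation~\cite{Minsky}.

Fix a machine $M$. Add a clock counter, incremented at every step, and let $d$ be the total number of counters. Each transition of $M$ has the form
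\[
(q,a+n)\longrightarrow(q',b+n)\qquad\text{for all $n\in\mathbb N^d$ vanishing on $Z$},
\]
with fixed $a,b\in\mathbb N^d$ and $Z\subseteq\{1,\dots,d\}$. The set $Z$ expresses a zero test. Give this transition a \emph{source port} at $q$ and a \emph{target port} at $q'$. Add a port $p_0$ at the initial state and a port $f$ at the accepting state. Let $P$ be the set of all ports. From now on a \emph{configuration} is an element of $P\times\mathbb N^d$, and $\sigma=(p_0,0)$.

A \emph{rule} consists of a nonempty set $J\subseteq P$, vectors $a_p\in\mathbb N^d$ for $p\in J$, and a set $Z\subseteq\{1,\dots,d\}$. Its \emph{blocks} are the sets $\{(p,a_p+n):p\in J\}$, for $n\in\mathbb N^d$ vanishing on $Z$. A \emph{gluing} is a set of rules whose sets $J$ partition $P$. A configuration lying in no block of a gluing is \emph{idle} for it. A set of configurations is \emph{saturated} for a gluing if it includes every block that it meets. We need two gluings.
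\begin{itemize}
\item $\Gamma_1$ has a rule for each state that has ports. Here $J$ is the set of these ports, all $a_p$ are $0$, and $Z=\emptyset$.
\item $\Gamma_2$ has a rule for each transition. Here $J$ consists of its two ports, with vectors $a$ and $b$, and $Z$ is that of the transition. There are also rules for $\{p_0\}$ and $\{f\}$, with vector $0$ and $Z=\emptyset$.
\end{itemize}
Let $[\sigma]$ be the least set containing $\sigma$ that is saturated for both gluings.

\begin{lemma}\label{lem:machine}
If $M$ accepts, then $[\sigma]$ contains a configuration at the port $f$. If $M$ rejects, then $[\sigma]$ is finite and contains no such configuration.
\end{lemma}
\begin{proof}
A configuration $(p,n)$, with $p$ a port at $q$, lies in $[\sigma]$ exactly when $(q,n)$ is connected to the initial position of $M$ by forward and backward steps. This proves the first claim. Suppose $M$ rejects after $T$ steps. By determinism, every position connected to the initial one runs into the same rejecting position. So none of them is accepting. Because of the clock, each of them reaches that position within $T$ steps, and so its counters are bounded.
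\end{proof}

\subsection{The formula $\theta_M$}

Take variables $h_p,r_p,z_{pj}$, for $p\in P$ and $1\le j\le d$, and three more variables $g_0,g_1,g_2$. Let $\hat h_p$ be the meet of $h_p$ with the complements of the other $2|P|-1$ variables among the $h$'s and $r$'s. Define $\hat r_p$ likewise. Put
\[
k_p=\bigwedge_{p'\ne p}\bigwedge_j\Delta z_{p'j},\qquad \nu=\bigwedge_p\Delta(\hat h_p\wedge k_p),\qquad
H_p=\hat h_p\wedge k_p\wedge\nu,\qquad R_p=\hat r_p\wedge k_p\wedge\nu .
\]
The elements $H_p$, $R_p$ are pairwise disjoint. For $m\ge0$ and $n\in\mathbb N^d$, define
\[
x^0_{pj}=H_p\wedge z_{pj},\qquad x^{m+1}_{pj}=H_p\wedge\Delta x^m_{pj},\qquad L^m_{pj}=R_p\wedge\Delta x^m_{pj},\qquad L^{-1}_{pj}=0,
\]
\[
\|p,n\|=\bigwedge_j\bigl(L^{n_j}_{pj}\wedge\cm L^{n_j-1}_{pj}\bigr).
\]
The term $L^m_{pj}$ is meant to say that, at the port $p$, counter $j$ is at most $m$.

\begin{lemma}\label{lem:local}
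The following hold in every $\Delta$-algebra.
\begin{enumerate}
\item[(a)] $L^m_{pj}\le L^{m+1}_{pj}$.
\item[(b)] If $p\in J\subseteq P$ and $y=\bigvee_{p'\in J}x^{m_{p'}}_{p'j}$, then $(H_p\vee R_p)\wedge\Delta y=(H_p\vee R_p)\wedge\Delta x^{m_p}_{pj}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $r=H_p\vee R_p$. Since $r\le\nu$, the subalgebra $K(r)$ contains every $\hat h_{p'}\wedge k_{p'}$. It therefore contains $\nu$, and every $H_{p'}$. Since $r\le k_p$, it also contains $z_{p'j}$ for $p'\ne p$, and hence every $x^m_{p'j}$ with $p'\neq p$.

Now $L^m_{pj}$ knows $H_p$ and $x^m_{pj}$, so it knows $x^{m+1}_{pj}$. This is (a). For (b), we have $x^{m_p}_{pj}=y\wedge H_p$, and $y=x^{m_p}_{pj}\vee y'$ with $y'\in K(r)$. So an element below $r$ knows $y$ if and only if it knows $x^{m_p}_{pj}$.
\end{proof}

For a rule $(J,(a_p),Z)$ and $p\in J$, put
\[
E_p=R_p\wedge\bigwedge_j\cm L^{a_{pj}-1}_{pj}\wedge\bigwedge_{j\in Z}L^{a_{pj}}_{pj},\qquad I_p=R_p\wedge\cm E_p,\qquad y^m_j=\bigvee_{p\in J}x^{a_{pj}+m}_{pj}.
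\]
For $i=1,2$, let $G_i$ be the finite set which contains, for each rule of $\Gamma_i$, the terms
\[
\bigvee_{p\in J}H_p,\qquad \bigvee_{p\in J}E_p,\qquad y^0_j,\qquad I_p,\qquad L^m_{pj}\qquad(p\in J,\ 1\le j\le d,\ 0\le m<a_{pj}).
\]

\begin{lemma}\label{lem:sat}
If $Y$ is a finite set of configurations saturated for $\Gamma_i$, then $\bigvee_{(p,n)\in Y}\|p,n\|\in\mathrm{Sg}(G_i)$ in every $\Delta$-algebra.
\end{lemma}
\begin{proof}
The set $Y$ is a finite union of blocks and idle configurations, so it suffices to treat these. Fix a rule. By Lemma~\ref{lem:local}(b),
\[
y_j^{m+1}=\Bigl(\bigvee_{p\in J}H_p\Bigr)\wedge\Delta y^m_j\qquad\text{and}\qquad R_p\wedge\Delta y^m_j=L^{a_{pj}+m}_{pj}\quad(p\in J).
\]
In particular, every $y^m_j$ lies in $\mathrm{Sg}(G_i)$. If $n$ vanishes on $Z$, then
\[
\bigvee_{p\in J}\|p,a_p+n\|=\Bigl(\bigvee_{p\in J}E_p\Bigr)\wedge\bigwedge_j\Delta y^{n_j}_j\wedge\bigwedge_{j:\,n_j>0}\cm\Delta y_j^{n_j-1}.
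\]
To see this, intersect both sides with each $R_p$ and use Lemma~\ref{lem:local}(a). This settles the case of a block.

Now let $(p,n)$ be idle, with $p\in J$. Then $n_j<a_{pj}$ for some $j$, or $n_j>a_{pj}$ for some $j\in Z$. In either case $\|p,n\|\le I_p$, by Lemma~\ref{lem:local}(a). So $\|p,n\|$ is a Boolean combination of $I_p$ and elements $I_p\wedge L^m_{pj}$. The latter lie in $\mathrm{Sg}(G_i)$: this is clear for $m<a_{pj}$, and otherwise $I_p\wedge L^m_{pj}=I_p\wedge\Delta y_j^{m-a_{pj}}$.
\end{proof}

We can now define the formula, effectively from $M$:
\[
s=\|p_0,0\|,\qquad t=g_0\wedge R_f,\qquad s'=g_1\wedge\Delta[G_2],\qquad t'=g_2\wedge\Delta(s\vee t)\wedge\cm\Delta s,
\]
\[
\theta_M=\bigl(\Delta[G_1]\wedge\Delta(s'\vee t')\bigr)\to\Delta s' .
\]

\begin{proposition}\label{prop:rej}
If $M$ rejects, then $\theta_M=1$ in every $\Delta$-algebra, under every valuation.
\end{proposition}
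\begin{proof}
Let $X=\bigvee_{(p,n)\in[\sigma]}\|p,n\|$. By Lemmas~\ref{lem:machine} and~\ref{lem:sat}, $X\in\mathrm{Sg}(G_1)\cap\mathrm{Sg}(G_2)$ and $X\wedge(s\vee t)=s$. Since $s'$ knows the members of $G_2$, we have $s'\le\Delta X$. The element $t'\wedge\Delta X$ knows $X$ and $s\vee t$, so it knows $s$. As $t'\le\cm\Delta s$, this element is $0$. Therefore
\[
s'=(s'\vee t')\wedge\Delta X\in\mathrm{Sg}(G_1\cup\{s'\vee t'\}),
\]
and the antecedent of $\theta_M$ knows $s'$.
\end{proof}

\subsection{The countermodel}

\begin{proposition}\label{prop:acc}
If $M$ accepts, then $\theta_M$ is refuted in a $\Delta$-algebra with $\Delta1=1$.
\end{proposition}
\begin{proof}
For $b\in\mathbb Z^d$, let $F_b$ be the Boolean algebra of those $Y\subseteq\mathbb Z^d$ such that
\[
n\in Y\iff\max(n,b)\in Y\qquad\text{for all }n\in\mathbb Z^d,
\]
where maxima are taken coordinatewise. Then $F_b\cap F_c=F_{\max(b,c)}$. Put $\partial Y=\{n:Y\in F_{n-\mathbf 1}\}$, where $\mathbf 1=(1,\dots,1)$. The operation $\partial$ commutes with translations.

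Each $F_b$ is closed under $\partial$. Indeed, if $Y\in F_b$, then $Y\in F_{b-\mathbf1}$, and so
\[
\max(n,b)\in\partial Y\iff Y\in F_{n-\mathbf1}\cap F_{b-\mathbf1}\iff n\in\partial Y.
\]
Note also that the half-space $\{n:n_j\le m\}$ belongs to $F_b$ exactly when $b_j\le m$.

\smallskip\noindent\emph{The lower part of the model.}
Let $W_0$ consist of the configurations together with new points $c(p,n)$, for $p\in P$ and $n\in\mathbb Z^d$, called \emph{cells}. For a set $x$, write $x_p=\{n:c(p,n)\in x\}$. Define $\Delta_0x\subseteq W_0$ by
\[
c(p,n)\in\Delta_0x\iff x_p\in F_{n-\mathbf1},\qquad (p,n)\in\Delta_0x\iff x_p\in F_n .
\]
Thus $\Delta_0x$ depends only on the cells in $x$, and $(\Delta_0x)_p=\partial x_p$.

For $i=1,2$, let $S_i$ consist of the sets $x\subseteq W_0$ with two properties:
\begin{itemize}
\item the configurations in $x$ form a set saturated for $\Gamma_i$;
\item for each rule of $\Gamma_i$, the translate $x_p-a_p$ is the same for all $p\in J$.
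\end{itemize}
This is a Boolean subalgebra of $\wp(W_0)$. It is closed under $\Delta_0$, because $\partial$ commutes with translations and because $(p,a_p+n)\in\Delta_0x$ if and only if $x_p-a_p\in F_n$.

Choose $\tau\in[\sigma]$ at the port $f$. Each member of $S_0:=S_1\cap S_2$ contains both or neither of $\sigma,\tau$. Hence
\[
S_3:=S_0\cup\{x\oplus\{\sigma,\tau\}:x\in S_0\}
\]
is a Boolean subalgebra, which contains $\{\sigma,\tau\}$ but not $\{\sigma\}$. It is closed under $\Delta_0$, since $\Delta_0$ maps it into $S_0$. The $\Gamma_1$-block of $\sigma$ contains a configuration at a source port, so $\{\sigma,\tau\}\notin S_1$. It follows that
\begin{equation}\label{eq:S}
S_1\cap S_3=S_1\cap S_2 .
\end{equation}

\smallskip\noindent\emph{Three further points.}
Let $W=W_0\cup\{u_1,u_2,u_3\}$. For $x\subseteq W$, put $\Delta x\cap W_0=\Delta_0x$, and
\begin{align*}
u_i\in\Delta x&\iff x\cap W_0\in S_i\qquad(i=2,3),\\
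u_1\in\Delta x&\iff x\cap W_0\in S_1\text{ and $x$ contains both or neither of }u_2,u_3 .
\end{align*}
For each point $w$, the family $\{x:w\in\Delta x\}$ is a Boolean subalgebra of $\wp(W)$ closed under $\Delta$. For $w\in W_0$ this follows from the closure of the $F_b$ under $\partial$. For the $u_i$ it follows from the closure of the $S_i$ under $\Delta_0$, together with \eqref{eq:S} in the case of $u_1$. So $(\wp(W),\Delta)$ is a $\Delta$-algebra with $\Delta W=W$.

\smallskip\noindent\emph{The valuation.}
Interpret $h_p$ as the set of cells at $p$, and $r_p$ as the set of configurations at $p$. Put
\[
z_{pj}=\{c(p,n):n_j\le0\},\qquad g_0=\{\tau\},\qquad g_1=\{u_2\},\qquad g_2=\{u_3\}.
\]
Since $\emptyset$ and $\mathbb Z^d$ belong to every $F_b$, the set $k_p$ contains all points at $p$, and $\nu\supseteq W_0$. So $H_p=h_p$ and $R_p=r_p$. By induction on $m$,
\[
x^m_{pj}=\{c(p,n):n_j\le m\},\qquad L^m_{pj}=\{(p,n):n_j\le m\},
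\]
and hence $\|p,n\|=\{(p,n)\}$.

We claim that $G_i\subseteq S_i$. The generators $\bigvee H_p$ and $y^0_j$ consist of cells and satisfy the condition on translates. The generator $\bigvee E_p$ is a union of blocks. The remaining generators consist of idle configurations.

Consequently $s=\{\sigma\}$, $t=\{\tau\}$, $s'=\{u_2\}$ and $t'=\{u_3\}$. The point $u_1$ lies in $\Delta[G_1]$ and in $\Delta\{u_2,u_3\}$, but not in $\Delta\{u_2\}$. So $u_1\notin\theta_M$.
\end{proof}

\begin{theorem}\label{thm:und}
Let $L$ be a set of theorems of $\R(U)$ which contains all theorems of $\R(\ax{i2},\ca\to)$, or all theorems of $\R(\ax{d2},\an,\ca\to)$. Then $L$ is not recursive. In particular, for critical $Ax$ the logic $\R(Ax)$ is undecidable and lacks the FMP.
\end{theorem}
\begin{proof}
Read $\Delta$ in $\theta_M$ as the term of Lemma~\ref{lem:delta}(a). If $M$ rejects, then $\theta_M\in L$ by Proposition~\ref{prop:rej}. If $M$ accepts, then $\theta_M\notin L$ by Proposition~\ref{prop:acc} and Lemma~\ref{lem:delta}(b). A decision procedure for $L$ would therefore separate the rejecting machines from the accepting ones. The FMP fails because it would imply decidability.
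\end{proof}

\section{Decidability without binary propagation}\label{sec:free}

Until Corollary~\ref{cor:zero}, the set $Ax$ contains no axiom $(\ca\#)$. We describe a countermodel by a finite partial algebra, in which each missing value of $\kappa$ is confined to an interval.

\begin{definition}
A \emph{stage} consists of a finite Boolean algebra $A$, a subset $D\ni0,1$, maps $\kappa,\circ:D\to A$, and bounds $\beta_y<\delta_y\le y$ for each $y\in A\setminus D$. Each $x\in D$ must satisfy $\kappa x\le x\wedge\bu x$ and the conditions of Lemma~\ref{lem:trans} for $Ax$. When such a condition mentions $\kappa y$ or $\bu y$ with $y\notin D$, this value is read as $\beta_y$ in $(\ax{ce})$ and as $\delta_y$ in all other conditions.

A stage \emph{refutes} $\varphi$ if, under some assignment, $\varphi$ can be evaluated by applying $\neg$ and $\circ$ only to members of $D$, and its value is not $1$.
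\end{definition}

\begin{lemma}\label{lem:one}
In a stage, or in a member of $\BI(Ax)$, we have $\bu1=0$ if $\ao\in Ax$. We have $\kappa1=0$ if $Ax$ contains $(\ao)$, or $(\ax{i1})$, or $(\ax{cf})$, or both $(\ax{d1})$ and $(\an)$, or both $(\ax{cl})$ and $(\ax{i2})$.
\end{lemma}
\begin{proof}
Since $\delta_y\neq0$, a condition $\kappa y=0$ or $\bu y=0$ forces $y\in D$. Under $(\ao)$, the element $y=\co1$ satisfies $\co y=1$, so $\kappa1\le\bu1=\bu\co y=0$. The next three cases follow by taking $x=0$, since $\neg0=1$, and since $\co0=1$ under $(\ax{d1})$. In the last case, $y=\kappa1$ satisfies $\kappa y=0$ and $\co y=1$. Then $(\ax{i2})$ gives $y=\kappa\co y\le\neg y=\cm y$, so $y=0$.
\end{proof}

By Lemma~\ref{lem:one}, every stage and every member of $\BI(Ax)$ has one of three types.
\begin{itemize}
\item[I.] $\ax{i2}\notin Ax$ or $\kappa1=0$.
\item[II.] Not type I, and $\ax{d1}\in Ax$. Then $Ax\subseteq\{\ax{d1},\ax{d2},\ax{ciw},\ax{i2},\ax{ce}\}$.
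\item[III.] Not type I, and $\ax{d1}\notin Ax$. Then $Ax\subseteq\{\ax{d2},\ax{i2},\ax{ce},\an\}$.
\end{itemize}
To \emph{make $y$ classical} is to put it in $D$ with $\kappa y=\bu y=0$. In type I, if both $y$ and $\cm y$ are made classical, then all conditions hold at $y$, again by Lemma~\ref{lem:one}.

\begin{lemma}[Completion]\label{lem:compl}
Every stage extends to a member of $\BI(Ax)$ in which $\beta_y\le\kappa y\le\delta_y$ for all $y\in A\setminus D$.
\end{lemma}
\begin{proof}
We show how to add one element $y\notin D$ to the domain. Split $[\beta_y,\delta_y]$, and set $\kappa y=\bu y=e$. The conditions at the old members of $D$ remain true. We have $\co y=\cm e$ and $\neg y=z:=\cm y\vee e$. The elements $e,\cm e,z$ lie outside $A$, and they are distinct because $y\ne1$. We treat them according to the type.

\emph{Type I.} Put $z$ in $D$ with $\kappa z=\bu z=e$, so that $\neg z=y$. Make $e$ and $\cm e$ classical. At $y$ and $z$, the conditions $(\ax{ce})$, $(\ax{cf})$ and $(\an)$ hold with equality. The conditions $(\ax{i1})$, $(\ax{i2})$, $(\ao)$ and $(\ax{cl})$ hold because $e$ and $\cm e$ are classical.

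\emph{Type II.} Leave $z$ and $\cm e$ outside $D$, with bounds $e<z$ and $0<\cm y$ respectively. At $y$, condition $(\ax{ce})$ reads $e\le e$, and $(\ax{i2})$ reads $\cm y\le z$.

\emph{Type III.} Treat $z$ as in type I. Put $\cm e$ in $D$ with $\kappa\cm e=0$ and $\co\cm e=\cm e$. Leave $e$ outside $D$, with bounds $0<e$. Then $(\ax{i2})$ holds at $y$, $z$ and $\cm e$. At $\cm e$, condition $(\ax{ce})$ is trivial and $(\an)$ reads $e\le e$.

In all types, $(\ax{d1})$ and $(\ax{d2})$ hold where required. Every other new element $x$ receives the bounds $0<x$. The result is again a stage.

Iterate this step so that every element eventually enters the domain. The union is a Boolean algebra with total operations. Each instance of a condition involves at most two arguments, so it is verified at some stage.
\end{proof}

\begin{lemma}\label{lem:seed}
Every non-theorem of $\R(Ax)$ is refuted by a stage.
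\end{lemma}
\begin{proof}
Inside $\mathbf B$, form
\[
A_0=\gen{S\cup\kappa_B[S]\cup\{\kappa_B1\}},\qquad A_1=\gen{A_0\cup\kappa_B[A_0]\cup\co_B[A_0]},\qquad A=\gen{A_1\cup\kappa_B[A_1]}.
\]
Call $y\in A_0$ \emph{kept} if $\kappa_By\in A_0$. The elements $0$, $1$ and the members of $S$ are kept. Define the stage as follows.
\begin{itemize}
\item Kept elements go into $D$, with their values in $\mathbf B$.
\item For any other $y\in A_0$, let $\delta_y=\kappa_By$, and let $\beta_y$ be the largest element of $A_0$ below $\kappa_By$.
\item Let $y\in A_1\setminus A_0$. In type I, make $y$ classical. In type II, give it the bounds $0<y$. In type III, give it the bounds $0<\kappa_By$ if $\kappa_By\ne0$; otherwise put it in $D$ with $\kappa y=0$ and $\co y=y$.
\item Each $y\in A\setminus A_1$ receives the bounds $0<y$.
\end{itemize}

Let $x$ be kept, so that $\kappa x$ and $\neg x$ lie in $A_0$. Consider a condition at $x$ which mentions the values at some $y\in A_0$. If $y$ is kept, the condition is inherited from $\mathbf B$. If not, the conditions other than $(\ax{ce})$ hold because $\delta_y=\kappa_By\le\bu_By$. Condition $(\ax{ce})$ holds because $\kappa x$ is an element of $A_0$ below $\kappa_By$.

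It remains to consider $y=\co x\notin A_0$. In type I, $y$ is classical and the conditions are trivial. In type II this case does not occur, since $\co x=\cm\kappa x$. In type III only $(\ax{i2})$ is concerned, and the value read for $\kappa y$ is $\kappa_By$.

Now let $y\in D\setminus A_0$. In type I, both $y$ and $\cm y$ are classical. In type III, the only nontrivial condition at $y$ is $(\an)$. If $\cm y\notin D$, it reads $\delta_{\cm y}\le\cm y$, which is true. Suppose $\an\in Ax$ and $\cm y\in D$. Then $\neg_B$ interchanges $y$ and $\cm y$, so $\co_By=\co_B\cm y$. By $(\ax{d2})$ this element lies above both $y$ and $\cm y$, so it is $1$. Then $(\ax{i2})$ gives $\kappa_B1\le\cm y\wedge y=0$, contrary to the type.

So we have a stage, and it refutes $\varphi$ because the members of $S$ are kept.
\end{proof}

\begin{theorem}\label{thm:free}
If $Ax$ contains no axiom $(\ca\#)$, then $\R(Ax)$ is decidable. If moreover it contains none of $(\ax{cf})$, $(\ax{i2})$, $(\ax{ci})$, $(\an)$, then $\R(Ax)$ has the FMP.
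\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:compl} and~\ref{lem:seed}, the non-theorems are exactly the formulas refuted by a stage. Stages are finite objects, so the non-theorems are recursively enumerable.

For the second claim, the type is I. Start from the stage of Lemma~\ref{lem:seed}, and apply the step of Lemma~\ref{lem:compl} once to each element of $A_0$ that is not kept. The domain is now closed under $\neg$. Make all remaining elements classical. The conditions at the old members of $D$ are preserved, because the values just assigned occur in them only on the left of inequalities. At the remaining elements, $(\ax{ce})$ is trivial and the other conditions hold by Lemma~\ref{lem:one}. This gives a finite countermodel in $\BI(Ax)$.
\end{proof}

\begin{remark}
The logics $\R(\ax{ce},\ax{cf})$ and $\mathrm{RCie}=\R(\ax{ci},\ax{ce},\ax{cf})$ are paraconsistent, but they have no finite paraconsistent models~\cite{CM}. By Theorem~\ref{thm:free} they are nevertheless decidable.
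\end{remark}

Stages can be combined with the default value $\co x=0$ used in~\cite{CM}.

\begin{corollary}\label{cor:zero}
If $Ax\subseteq\{\ax{ce},\ax{cf},\ca\wedge,\ca\vee,\ca\to\}$, then $\R(Ax)$ is decidable.
\end{corollary}
\begin{proof}
Consider a stage for $Ax\cap\{\ax{ce},\ax{cf}\}$, together with a Boolean subalgebra $A_0\subseteq A$ and a map $\circ^*:A_0\to A$. We require that $\circ^*$ satisfy the propagation axioms in $Ax$. We also require that $\co^*y$ be disjoint from $\kappa y$ for $y\in A_0\cap D$, and from $\delta_y$ for $y\in A_0\setminus D$.

Complete the stage by Lemma~\ref{lem:compl}. Then redefine $\circ$ to be $\circ^*$ on $A_0$ and $0$ elsewhere. The result lies in $\BI(Ax)$. Conversely, for a non-theorem, the stage of Lemma~\ref{lem:seed} with $\circ^*=\circ_B$ provides such data and refutes it. So the non-theorems are recursively enumerable.
\end{proof}

\section{Decidability with propagation}\label{sec:prop}

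\subsection{Extensions proving $(\ax{ciw})$ and $(\ca\vee)$}

Under $(\ax{ciw})$, a BALFI is determined by an arbitrary operation with $\Box x\le x$, through $\neg x=\cm\Box x$ and $\co x=x\to\Box x$. Write $\Diamond x=\cm\Box\cm x$. We call $x$ \emph{open} if $\Box x=x$.

\begin{theorem}\label{thm:mono}
If $\R(Ax)$ proves $(\ax{ciw})$ and $(\ca\vee)$, then it has the FMP.
\end{theorem}
\begin{proof}
We may assume that both axioms belong to $Ax$. By Lemma~\ref{lem:known}, we may also assume that $(\ax{cl})$ and $(\ca\to)$ do not.

Axiom $(\ca\vee)$ says that $\kappa(x\vee y)\le\kappa x\vee\kappa y$. This follows from monotonicity of $\Box$. Conversely, it implies monotonicity: for $x\le z$, take $y=z\wedge\cm x$ to get $\Box x\wedge\kappa z=0$. In particular $\Box\kappa x\le\kappa x\wedge\Box x=0$, and so the elements $y$ with $\Box y=0$ are exactly those of the form $\kappa x$. The remaining axioms now translate as follows.
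\begin{itemize}
\item $(\ca\wedge)$ says $\Box x\wedge\Box y\le\Box(x\wedge y)$.
\item $(\ax{cf})$ and $(\an)$ both say $\cm x\le\Box\cm\Box x$.
\item $(\ax{i2})$ says $\Box x\le\Box\cm\kappa x$, and $(\ax{i1})$ says $\cm x\le\Box\cm\kappa x$.
\item $(\ax{ci})$ and $(\ao)$ both say: (I) if $\Box y=0$, then $\cm y$ is open.
\end{itemize}
Taking $x=y$ shows that $(\ax{i1})$ is also equivalent to (I). Moreover, $(\ax{cf})$ makes $\Box$ a right adjoint of $\Diamond$, so it implies $(\ca\wedge)$; this observation goes back to Jennings~\cite{Jennings}.

\emph{Case 1: $Ax$ contains $(\ax{ce})$.} Then $\kappa x\le\neg\neg\kappa x=\cm\Box1$, so $\Box x=x\wedge\Box1$. Hence $\gen{S\cup\{\Box1\}}$ is a finite subalgebra of $\mathbf B$.

In the other cases, put $A_0=\gen S$ and $A=\gen{A_0\cup\Box[A_0]}$.

\emph{Case 2: $Ax$ contains none of $(\ax{ce})$, $(\ca\wedge)$, $(\ax{cf})$, $(\an)$.} Let $x^+$ be the least element of $A_0$ above $x$, and put $\Box_Ax=x\wedge\Box x^+$. This operation is monotone and agrees with $\Box$ on $A_0$. Also $\kappa_Ax\le\kappa x^+$. If $\mathbf B$ satisfies $(\ax{i2})$, then
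\[
\Box_Ax\le\Box x^+\le\Box\cm\kappa x^+\le\Box\bigl((\cm\kappa_Ax)^+\bigr),
\]
which together with $\Box_Ax\le\cm\kappa_Ax$ gives $(\ax{i2})$ in $A$. Suppose $\mathbf B$ satisfies (I) and $\Box_Ay=0$. Then $y\le\kappa y^+$, so $\Box y=0$. Hence $\cm y=\Box\cm y\le\Box((\cm y)^+)$, and so $\Box_A\cm y=\cm y$.

In the last three cases, $\ax{ce}\notin Ax$ and $\mathbf B$ satisfies $(\ca\wedge)$.

\emph{Case 3: $Ax$ imposes neither $(\ax{i2})$ nor} (I). Let $\Box_Ax$ be the largest element of $A$ below $\Box x$. This preserves monotonicity and $(\ca\wedge)$. It preserves $(\ax{cf})$ because $\Box\cm\Box x\le\Box\cm\Box_Ax$.

\emph{Case 4: $Ax$ imposes $(\ax{i2})$ but not} (I). Here $\Box x\le\Box x\wedge\Box\cm\kappa x\le\Box\Box x$. The open elements are closed under finite joins and binary meets. Following McKinsey and Tarski~\cite{MT}, let $\Box_Ax$ be the largest open element of $A$ below $x$. This operation agrees with $\Box$ on $A_0$. It is monotone, idempotent and meet-preserving, so it satisfies $(\ax{i2})$. Under $(\ax{cf})$ the complement of an open element is open, so $(\ax{cf})$ is preserved too.

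\emph{Case 5: $Ax$ imposes} (I). Then $(\ax{i2})$ holds and $\Box1=1$, so $\mathbf B$ is an $\mathrm{S4}$-algebra. The element $y=\Box x_2\wedge\Diamond\Box x_1\wedge\cm x_1$ satisfies $\Box y\le\Diamond\Box x_1\wedge\Box\cm x_1=0$. By (I), $\Diamond y=y\le x_2$. This is the axiom $\mathbf{bd}_2$ of depth at most two. By Segerberg's theorem, finitely generated $\mathrm{S4}$-algebras validating $\mathbf{bd}_2$ are finite~\cite{Seg}, \cite[Section~12.4]{CZ}. So $S$ generates a finite subalgebra of $\mathbf B$.
\end{proof}

\subsection{Full propagation with $(\ax{d2})$}

In this subsection and the next, $Ax$ contains $(\ca\wedge)$, $(\ca\to)$ and $(\an)$. If it contains $(\ax{d1})$, the logic is classical. So we assume that $Ax\subseteq U\cup\{\ao,\ax{cf},\ax{ce}\}$. In every model,
\begin{equation}\label{eq:top}
\co x\le\co1\le\co\neg1\qquad\text{and}\qquad\co1\wedge\neg1=0 .
\end{equation}
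Each of $(\ao)$ and $(\ax{cf})$ gives $\neg1=0$, as in Lemma~\ref{lem:one}. For the rest of this subsection, $\ax{d2}\in Ax$.

\begin{lemma}\label{lem:full}
If $Ax$ contains $(\ao)$, $(\ax{cf})$ or $(\ax{ce})$, then $\circ$ satisfies the laws of a $\Delta$-algebra. Under $(\ax{cf})$ we have $\co\Box x=1$, and $(\ao)$ holds. Under both $(\ax{cf})$ and $(\ax{ce})$, the logic is classical.
\end{lemma}
\begin{proof}
We first show that $\co1\le\co0$. This is clear if $\neg1=0$. Under $(\ax{ce})$, let $x=\co1\wedge\bu0$. By~\eqref{eq:top}, $\co x\le\co(x\wedge\neg1)=\co0$, so $\Box x=0$. Then $x\le\neg\neg x=\neg1$, and hence $x=0$.

It follows that each nonempty set $\{x:r\le\co x\}$ is a Boolean subalgebra closed under $\neg$. Together with $x$ it contains $\Box x\vee\Box\cm x=\co x$. This proves the first claim. In particular, $\Box x$ and $\co x$ are open.

Under $(\ax{cf})$, an open $y$ satisfies $\cm y\le\Box\cm y\le\co y$ as well as $y\le\co y$. So $\co y=1$, which proves the second claim. If $(\ax{ce})$ holds too, then $\kappa x\le\kappa\neg x\le\bu\Box x=0$. So every element is open, and $\co x=1$ for all $x$.
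\end{proof}

\begin{proposition}\label{prop:rc}
If $Ax$ contains $(\ax{d2})$ and one of $(\ao)$, $(\ax{cf})$, but not $(\ax{ce})$, then $\R(Ax)$ has the FMP. In particular, $\RC$ has the FMP.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:full}, $\mathbf B$ satisfies $(\ao)$. Let $A=\gen{S\cup\co[S]}$. The set $O=\{z\in A:\co z=1\}$ is a Boolean subalgebra containing $\co[S]$. Let $\co_Ax$ be the largest element of $O$ below $\co x$. Then $\circ_A$ agrees with $\circ$ on $S$, satisfies the first two $\Delta$-laws, and takes the value $1$ on $O$. By Lemma~\ref{lem:delta}(b), it determines a finite member of $\BI(U\cup\{\ao\})$. Its negation agrees with that of $\mathbf B$ on $S$, by $(\ax{d2})$.

If $\mathbf B$ satisfies $(\ax{cf})$, then $\Box_Ax=\Box x\wedge\co_Ax$ lies in $O$, by Lemma~\ref{lem:full}. Hence $\Box_A\cm\Box_Ax=\cm\Box_Ax\ge\cm x$, which is $(\ax{cf})$.
\end{proof}

Now suppose $\ax{ce}\in Ax$. We use the word ``knows'' for the operator $\circ$, and we say that $r$ \emph{ignores} $x$ if $r\le\bu x$. An element is open exactly when it knows itself. If $r$ knows some elements and ignores $x$, then $r$ ignores any $b$ which together with them generates $x$. In the BALFI of a $\Delta$-algebra, $(\ax{ce})$ is equivalent to
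\begin{equation}\label{eq:L}
x\wedge\bu x\le\bu\Box x .
\end{equation}
Since $\co1=\co0$, this implies
\begin{equation}\label{eq:L0}
\text{if $x\le\co1$ and $\Box x=0$, then $x=0$.}
\end{equation}
Law~\eqref{eq:L} plays the role of L\"ob's axiom. The next two results are modelled on the derivation of transitivity, and on the finite model construction, for the provability logic $\mathrm{GL}$ (see~\cite{CZ}).

\begin{lemma}\label{lem:tr}
Under $(\ax{ce})$, if $x\le\bu a$, then $\co a\le\co x$.
\end{lemma}
\begin{proof}
We start with an observation.
\begin{quote}
$(*)$ Let $y$ be open and disjoint from $x$, and suppose $y$ ignores $x$. Then $x'=\Box(y\vee x)$ is an open element below $x$, and $y$ ignores $x'$. If $x$ is open, then $x'=x\wedge\co y$.
\end{quote}
Indeed, $y$ ignores $y\vee x$, so $x'\le x$, and \eqref{eq:L} shows that $y$ ignores $x'$. If $x$ is open, then an element below $x$ knows $y\vee x$ exactly when it knows $y$.

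Assume first that $a$ is open, and let $y=\Box(\co a\wedge\bu x)$. By~\eqref{eq:L0}, it suffices to prove that $y=0$. Note that $x$ is disjoint from both $a$ and $y$.

\emph{Suppose $x$ is open.} Put $a'=a\wedge\co x$ and $x'=x\wedge\co y$. By $(*)$, $x$ ignores $a'$, and $y$ ignores $x'$. The element $y$ knows $a$ and $\co a\wedge\bu x$, so it knows $a'$. Let $b=y\vee x'\vee a'$, a disjoint join. We compute $\Box b$.
\begin{itemize}
\item $y$ knows $y$ and $a'$ and ignores $x'$. So it ignores $b$.
\item $x'$ knows $x$ and $y$, hence $x'$, and it ignores $a'$. So it ignores $b$.
\item $a'$ knows $a$ and $x$, hence $a'$. Since $y=b\wedge\cm x\wedge\cm a'$, an element below $a'$ knows $b$ exactly when it knows $y$.
\end{itemize}
Thus $\Box b=a'\wedge\co y$, which $y$ knows. But $y\le b\wedge\bu b$, so $y$ ignores $\Box b$ by~\eqref{eq:L}. Hence $y=0$.

\emph{Suppose $x$ is arbitrary.} By $(*)$, $y$ ignores some open $x'\le x$. By the previous case, $y\le\co a\le\co x'$. Hence $y=0$.

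Finally, let $a$ be arbitrary. By~\eqref{eq:L}, $x\wedge a\le\bu\Box a$ and $x\wedge\cm a\le\bu\Box\cm a$. The element $\co a$ knows the open elements $\Box a$ and $\Box\cm a$. So it knows $x\wedge a$ and $x\wedge\cm a$, and hence $x$.
\end{proof}

\begin{proposition}\label{prop:lob}
If $Ax$ contains $(\ax{d2})$ and $(\ax{ce})$, then $\R(Ax)$ has the FMP.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:full}, we may assume $\ax{cf}\notin Ax$. Let $A_0=\gen S$ and $A=\gen{A_0\cup\co[A_0]}$. For an atom $w$ of $A$, put $K_w=\{a\in A_0:w\le\co a\}$, and call $w$ \emph{normal} if $K_w\ne\emptyset$. An element \emph{separates} two atoms if it lies above exactly one of them. For normal $w$, let $Q(w)$ be the set of pairs of atoms $(u,u')$ such that:
\begin{itemize}
\item $K_u$ and $K_{u'}$ properly include $K_w$;
\item no member of $K_w$ separates $u$ and $u'$;
\item $K_u=K_{u'}$, in case $\ao\in Ax$.
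\end{itemize}
If $u$ occurs in a pair of $Q(w)$, then $Q(u)\subseteq Q(w)$. Let $\co_Ax$ be the join of the normal atoms $w$ such that $x$ separates no pair of $Q(w)$.

\emph{The axioms.} The first two $\Delta$-laws are clear. If $w\le\co_Ax$, then every atom occurring in $Q(w)$ lies below $\co_Ax$, which gives the third. So Lemma~\ref{lem:delta}(b) yields a member of $\BI(U)$. If $\ao\in Ax$, then all atoms are normal and $Q(u)$ depends only on $K_u$. Hence $\co_Ax$ separates no pair, and $(\ao)$ holds.

To check~\eqref{eq:L}, let $w\le\bu_Ax$. We may assume that $w$ is normal. Among the pairs of $Q(w)$ separated by $x$, choose $(u,u')$ with $\min(|K_u|,|K_{u'}|)$ as large as possible. If $u\le\bu_Ax$, then $Q(u)$ would contain such a pair with a larger minimum. So $u\le\co_Ax$, and likewise $u'\le\co_Ax$. Thus $\Box_Ax$ separates $u$ and $u'$, and $w\le\bu_A\Box_Ax$.

\emph{Agreement on $A_0$.} Let $a\in A_0$. Clearly $\co a\le\co_Aa$. Conversely, let $w\le\co_Aa$ be an atom, and suppose that $a\notin K_w$. Put $g=\bigwedge_{b\in K_w}\co b$, so that $w\le g\le\co1$. Let $E$ be $\gen{K_w\cup\co[A_0]}$ if $\ao\in Ax$, and $K_w$ otherwise. Then $g$ knows every member of $E$.

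Two atoms below $g\wedge\co a$ that are not separated by a member of $E$ form a pair of $Q(w)$. So they are not separated by $a$. Hence some $c\in E$ agrees with $a$ below $g\wedge\co a$. Put $x=a\oplus c$, so that $x\wedge g\le\bu a$.

By Lemma~\ref{lem:tr}, $g$ knows $x\wedge\bu b$ for each $b\in K_w$, and so it knows their join $x\wedge\cm g$. Thus $x\wedge g$ knows $c$ and $x\wedge\cm g$, and it ignores $a$. It therefore ignores itself, and \eqref{eq:L0} gives $x\wedge g=0$. Hence $g$ knows $x$, and so it knows $a$. This contradicts $a\notin K_w$.

So $\circ_A$ agrees with $\circ$ on $A_0$. By $(\ax{d2})$, the same is true of the negations.
\end{proof}

\subsection{Full propagation without $(\ax{d2})$}

Now $Ax$ consists of the three axioms $(\ca\#)$, the axiom $(\an)$, and some of $(\ao)$, $(\ax{cf})$, $(\ax{ce})$. We again use partial algebras, this time with $\circ$ total. Call $(A,\circ)$ a \emph{base} if $A$ is a finite Boolean algebra and $\circ$ satisfies the axioms $(\ca\#)$, and also $(\ao)$ if $\ao\in Ax$.

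\begin{lemma}\label{lem:split}
Let $(A,\circ)$ be a base. Suppose that $\beta\le\gamma\le\delta\le y\wedge\bu y$, that $\beta<\delta$, and that $\co y\le\co(\cm y\vee\gamma)$. Split $[\beta,\delta]$ and put $z=\cm y\vee e$. Then $\circ$ extends to a base on $A[e]$ in which $\co z=\co y$ and $\cm z\wedge\bu\cm z\ne0$.
\end{lemma}
\begin{proof}
Let $\pi:A[e]\to A$ be the retraction with $\pi e=\gamma$. For $x\notin A$, put $\co x=\co\pi x\wedge\co y$. For all $x,x'$ we then have $\co x\wedge\co x'\le\co\pi(x\#x')$. If $x\#x'\notin A$, then one of $x,x'$ is outside $A$, so $\co x\wedge\co x'\le\co y$ as well. This gives $(\ca\#)$. The new values of $\circ$ are meets of old ones, so $(\ao)$ is preserved. Finally, $\co z=\co(\cm y\vee\gamma)\wedge\co y=\co y$, and $0\ne\delta\wedge\cm e\le\cm z\wedge\bu y\le\cm z\wedge\bu\cm z$.
\end{proof}

In this situation, setting $\neg y=z$ and $\neg z=y$ satisfies the BALFI equations, $(\an)$, $(\ax{ce})$ and $(\ax{cf})$ at both $y$ and $z$. We call this \emph{pairing $y$}, with parameters $\beta,\gamma,\delta$.

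\begin{proposition}\label{prop:nod2}
For these sets $Ax$, the logic $\R(Ax)$ is decidable.
\end{proposition}
\begin{proof}
A \emph{seed} is a base together with a set $D\ni0,1$ and a map $\neg:D\to D$. At each member of $D$, we require the BALFI equations, $(\an)$, and whichever of $(\ax{ce})$, $(\ax{cf})$ lie in $Ax$. If $\ax{cf}\in Ax$, we also require:
\begin{equation}\label{eq:dag}
\text{if $y\notin D$ and $\cm y\in D$, then $y\wedge\bu y\ne0$.}
\end{equation}
It suffices to show that the non-theorems are exactly the formulas refuted by a seed, where $\neg$ may be applied only to members of $D$.

\emph{Every seed extends to a member of $\BI(Ax)$.} A seed satisfies~\eqref{eq:top}, so $\co y\le\co(y\to\neg1)$ and $y\wedge\neg1\le\bu y$. Hence any $y\notin D$ with $y\wedge\bu y\ne0$ can be paired, with parameters $0$, $y\wedge\neg1$, $y\wedge\bu y$. We now add a given $x\notin D$ to the domain.

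Suppose $\ax{cf}\in Ax$. Then $\neg1=0$, so $\co x=\co\cm x$. If $\cm x\notin D$, let $\neg$ interchange $x$ and $\cm x$. Otherwise pair $x$, which is possible by~\eqref{eq:dag}. Condition~\eqref{eq:dag} persists, by Lemma~\ref{lem:split}.

Suppose $\ax{cf}\notin Ax$. Pair each $y\in\{x,\cm x\}\setminus D$ with $y\wedge\bu y\ne0$. For any remaining $y$ in this set, put $\neg y=\cm y$. Here $y\wedge\neg1=0$, so $\cm y=y\to\neg1$ and $(\an)$ holds at $y$. Axiom $(\ax{ce})$ at $y$ reads $y\le\neg\cm y$, which is excluded middle at $\cm y$.

In both cases we obtain a seed. Iterating as in Lemma~\ref{lem:compl} gives a member of $\BI(Ax)$.

\emph{Every non-theorem is refuted by a seed.} Let
\[
A_0=\gen{S\cup\kappa_B[S]\cup\{\kappa_B1\}},\qquad A=\gen{A_0\cup\kappa_B[A_0]\cup\co_B[A_0]}.
\]
Let $O=\{z\in A:\co_Bz=1\}$ if $\ao\in Ax$, and $O=A$ otherwise. In both cases $O$ is a Boolean subalgebra containing $\co_B[A_0]$. Let $\co x$ be the largest element of $O$ below $\co_Bx$. This defines a base which agrees with $\mathbf B$ on $A_0$. It satisfies $\co y\le\co\neg_By$ for $y\in A_0$.

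For $y\in A_0$ with $\kappa_By\in A_0$, put $\neg y=\neg_By$. Pair the other elements $y\in A_0$, one after another. For these, take $\gamma=\delta=\kappa_By$, and let $\beta$ be the largest element of $A_0$ below $\kappa_By$. Let $D$ consist of $A_0$ and the new partners.

If $x$ is of the first kind and $y=\neg x$ was paired, then $\beta\le\kappa y\le\kappa_By$. So $(\ax{ce})$ and $(\ax{cf})$ at $x$ are inherited from $\mathbf B$, as in Lemma~\ref{lem:seed}. The other conditions at elements of the first kind are inherited directly. Condition~\eqref{eq:dag} concerns only the complements of the new partners, and it holds by Lemma~\ref{lem:split}. This seed refutes $\varphi$.
\end{proof}

\begin{theorem}\label{thm:full}
Suppose that $Ax$ contains $(\ca\wedge)$, $(\ca\to)$ and $(\an)$. Then $\R(Ax)$ is decidable if and only if $Ax$ is not critical.
\end{theorem}
\begin{proof}
The critical sets are undecidable by Theorem~\ref{thm:und}. Let $Ax$ be closed and not critical. If $\ax{d1}\in Ax$, the logic is classical. Otherwise, if $\ax{d2}\notin Ax$, apply Proposition~\ref{prop:nod2}. In the remaining case, $Ax$ contains $(\ax{d2})$ and is not included in $U$. So it contains $(\ao)$, $(\ax{cf})$ or $(\ax{ce})$, and Proposition~\ref{prop:rc} or~\ref{prop:lob} applies.
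\end{proof}

\section{Concluding Remarks}\label{sec:end}

Theorems~\ref{thm:und}, \ref{thm:free}, \ref{thm:mono} and~\ref{thm:full} and Corollary~\ref{cor:zero} combine into the following statement.

\begin{theorem}
Let $Ax$ be a set of principal axioms. If $Ax$ is critical, then $\R(Ax)$ is undecidable and lacks the FMP. The logic $\R(Ax)$ is decidable in each of the following cases:
\begin{enumerate}
\item[(i)] $Ax$ contains none of $(\ca\wedge)$, $(\ca\vee)$, $(\ca\to)$;
\item[(ii)] $Ax\subseteq\{\ax{ce},\ax{cf},\ca\wedge,\ca\vee,\ca\to\}$;
\item[(iii)] $\R(Ax)$ proves $(\ax{ciw})$ and $(\ca\vee)$;
\item[(iv)] $Ax$ contains $(\ca\wedge)$, $(\ca\to)$ and $(\an)$, and is not critical.
\end{enumerate}
\end{theorem}

Items (i)--(iii) include every case decided in~\cite{CM}; the explosive pairs fall under~(iii). The logics $\R(\ax{ce})$ and $\RC$, whose status was asked there, both have the FMP. The logic $\R(U)$ lies on the boundary: it is undecidable, but adding any further principal axiom to $U$ gives a decidable logic, by~(iv).

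The classification of all $2^{14}$ axiom sets is not complete. Our reduction needs the consistent elements to be closed under complements, so it does not apply to $\R(\ax{i2},\ca\wedge)$ or $\R(\ax{i2},\ca\vee)$. We do not know whether these logics are decidable. The same question remains for $\R(\ax{ciw},\ax{cf},\ca\wedge)$ and for other sets with propagation outside (ii)--(iv). We have also not determined the exact complexity of the new decidable cases.

\end{document}
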